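# Same Potential, Different Long Run: Ergodicity of Stochastic Learning Dynamics Depends on the Update Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite potential game, Log-Linear Learning (LLL) and Metropolis Learning (ML) converge to the same Gibbs distribution. With infinitely many players, such dynamics are known as stochastic Ising models, and the classical criteria for their ergodicity involve the potential alone. We show that the potential does not determine ergodicity. Given any two regular reversible rules that are not time changes of each other, we construct a two-action game with bounded pair interactions on a graph of bounded degree that separates them. The first rule is exponentially ergodic, uniformly in the initial condition. The second has a nonconstant periodic law and a stationary measure that is not Gibbs. The result applies to LLL and ML in both orders. We also construct a finite-range game with hard constraints on $\mathbb Z^3$ for which LLL is ergodic and ML is not.

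## I. Introduction

Stochastic learning dynamics in potential games are attractive because their long-run behavior can be read off the potential. Blume [2] observed that these dynamics, played by an infinite population, are the stochastic Ising models of statistical mechanics. The basic question about such a model is whether it is ergodic, i.e., whether it approaches one distribution from every initial condition.

Ergodicity forces the Gibbs measure to be unique. How far the converse holds is a problem that goes back to the beginnings of the subject (see [3] and [4, Ch. IV]). It holds for attractive systems [4]. For bounded finite-range potentials in one and two dimensions, Holley and Stroock [5] proved that all stationary measures are Gibbs, and Jahnel and Köppl [6] proved the same for all limit points. In higher dimensions, there are results for translation-invariant measures [7], under strong mixing conditions [8], and for systems with a stationary Bernoulli measure [9].

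None of these criteria distinguishes the heat-bath rule, which is LLL, from the Metropolis rule. This leaves a more basic question: *is ergodicity a property of the potential at all?* An equivalence between ergodicity and uniqueness would imply a positive answer. So would any criterion that depends only on the Dirichlet form up to constant factors. To our knowledge, no potential has been exhibited for which one of these rules is ergodic and the other is not.

We answer the question in the negative, starting from the comparison of LLL and ML by Jaleel and Shamma [1]. For finite games, they identified two differences that the common stationary distribution hides. The rules traverse the same path at different speeds, and ML makes certain better replies at zero cost that are costly under LLL. Both effects are transient. We arrange infinitely many finite games so that the transient of each one drives the next. Under one rule the transient is regenerated forever, and under the other it is not passed on.

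The closest results in spirit concern a single random walk. Bounded changes of conductances can destroy the Liouville property [10] and alter the order of the mixing time [11], [12]. In those works the perturbation is designed together with the graph, whereas here both rules are prescribed in advance. Periodic behavior is known for irreversible particle systems [13], but all of our dynamics are reversible. Our first construction borrows the incoherent feed-forward loop from systems biology [14], and its analysis follows the describing-function method of control theory [15].

*Contributions*

- We prove that two regular rules are ergodic for the same bounded-degree Ising games if and only if they differ by a constant time change (Theorem VI.1).
- We show that the separation can be extreme, with uniform exponential ergodicity under one rule and a periodic law under the other.
- We separate LLL from ML on $\mathbb Z^3$ (Theorem VII.1). This second example uses hard constraints. We do not settle the case of $\mathbb Z^d$, $d\ge3$, with uniformly bounded payoffs.

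## II. Background

### A. Preliminaries

The players are the vertices of a countable graph of bounded degree, and their action sets have bounded size. A function of the action profile $\sigma$ is *local* if it depends on finitely many players. We write $s_+=\max\{s,0\}$.

### B. Markov Processes

In all our processes, one player moves at a time, at bounded rates that depend on the actions within a bounded distance. We denote the generator by $L$ and the semigroup by $P_t$. We use the following standard facts [4, Ch. I].

1. The process is Feller, and $\frac{d}{dt}\mathbb E f=\mathbb E Lf$ for local $f$.
2. Information has finite speed. Suppose the rates are modified, within fixed bounds, only at distance at least $n$ from a finite set. On a bounded time interval, the effect on the law of that set tends to zero as $n\to\infty$, uniformly in the initial profile.
3. Every weak limit of averages of $\mu P_t$ over time intervals of diverging length is stationary.

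**Definition II.1.** *The process is ergodic if there is a measure $\pi$ such that $\mu P_t\to\pi$ weakly for every initial law $\mu$.*

### C. Game Theory

A potential $\phi$ is a formal sum of local terms. The utility $U_i$ is the sum of the terms that involve player $i$. We absorb the temperature into $\phi$. A *Gibbs measure* is a law under which every finite set of players, given the others, has conditional distribution proportional to $e^{\phi}$.

An *Ising game* has actions $\pm1$ and potential
$$\phi(\sigma)=\sum_{\{i,j\}}J_{ij}\sigma_i\sigma_j+\sum_i h_i\sigma_i ,$$
where the first sum runs over edges and the coefficients are uniformly bounded. The *field* at player $i$ is $H_i=h_i+\sum_jJ_{ij}\sigma_j$. An Ising game has at least one Gibbs measure, and each Gibbs measure is reversible for all the rules below [4, Ch. IV].

## III. Stochastic Learning Dynamics

### A. Log-Linear Learning (LLL)

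Each player revises at rate one. A revising player $i$ chooses action $\alpha$ with probability proportional to $e^{U_i(\alpha,\sigma_{-i})}$.

### B. Metropolis Learning (ML)

Each player revises at rate one. A revising player draws $\alpha$ uniformly from its action set and adopts it with probability $\min\{1,e^{U_i(\alpha,\sigma_{-i})-U_i(\sigma)}\}$.

### C. General Rules for Two Actions

Consider an Ising game. If the switching rate is a function of the payoff difference and satisfies detailed balance, then a player with action $\pm1$ and field $H$ switches at rate
$$g^{\pm}(H)=\tfrac12\,r(H)\,(1\mp\tanh H)$$
for an even function $r$. We identify the rule with $r$. The generator satisfies
$$L\sigma_i=r(H_i)(\tanh H_i-\sigma_i).\tag{1}$$

**Definition III.1.** *A rule is regular if $\inf r>0$, $r$ is Lipschitz, and $|r'(H)|=O(1/(1+H^2))$ almost everywhere.*

A regular rule is bounded and has a positive limit $r(\infty)$. The derivatives of $g^\pm$ are also $O(1/(1+H^2))$. Both LLL and ML are regular, with
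$$r^{\rm LLL}(H)=1,\qquad r^{\rm ML}(H)=\tfrac12\bigl(1+e^{-2|H|}\bigr).$$
Multiplying $r$ by a constant only rescales time.

## IV. Motivation: A Three-Player Game

Let players $a$ and $b$ coordinate with a player $x$ at strengths $h_1>h_2>0$. Set
$$Y=\frac{a}{\tanh h_1}-\frac{b}{\tanh h_2}.$$
Under LLL, (1) gives $LY=-Y$. Thus, the mean of $Y$ decays to zero no matter how $x$ behaves.

Now suppose that $x$ has been held at $-1$ and is moved to $+1$ at time zero. Under a rule $r$,
$$\mathbb EY(t)=2\bigl(e^{-r(h_2)t}-e^{-r(h_1)t}\bigr).$$
Under ML this is a nonzero pulse. A player who observes the average of many copies of $Y$ can therefore detect changes of $x$ under ML, but detects nothing under LLL. In the next section, this observer becomes the player $x$ of another copy. A fourth player allows us to cancel the pulse for any prescribed rule.

## V. A Relay Game on a Tree

### A. Game Setup

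Fix regular rules $r$ and $\tilde r$ that are not proportional. There is $h>0$ such that
$$\Gamma_0=r(h)\tilde r(0)-r(0)\tilde r(h)\ne0 .$$
Let $r_{\min}$ and $r_{\max}$ be positive lower and upper bounds for both rules. Set
$$\omega=10\,r_{\max},\qquad R_0=|\Gamma_0|\,\tilde r(\infty)/\omega^2 .$$
We choose three more parameters in the following order: $\eta\in(0,R_0/8]$ sufficiently small, $\epsilon\in(0,1)$ sufficiently small, and an integer $K$ sufficiently large. Let $D=K^4$. The propositions in Sections V and VI refer to such a choice.

Constants denoted $C_*$ depend only on the rules and $h$. Constants denoted $C$ may also depend on $\eta$ and $\epsilon$, but not on $K$.

Consider the infinite tree in which every vertex $v$ has one parent $v^+$ and $D$ children. Each vertex is a *cell* of four players, whose actions are $x_v,a_v,b_v,c_v\in\{\pm1\}$. With $p=r(h)$ and $q=r(\epsilon)$, define
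$$\hat a_v=\frac{a_v}{\tanh h},\qquad \hat b_v=\frac{b_v}{\tanh\epsilon},\qquad \hat c_v=\frac{c_v}{\tanh h\,\tanh\epsilon},$$
$$Y_v=-q\,\hat a_v+p\,\hat b_v+(q-p)\,\hat c_v,\qquad S_v=\frac1D\sum_{w:\,w^+=v}Y_w .$$
The *relay game* has potential
$$\phi=\sum_v\bigl[h\,x_va_v+\epsilon\,x_vb_v+\epsilon\,a_vc_v+K\,x_v(S_v-\eta)\bigr].$$
It is an Ising game of maximum degree at most $3D+2$, and its coefficients take finitely many values.

We split the field at each player into an internal and an external part. For $x_v,a_v,b_v,c_v$, the internal parts are, respectively,
$$ha_v+\epsilon b_v,\qquad hx_v+\epsilon c_v,\qquad \epsilon x_v,\qquad \epsilon a_v .$$
Each has absolute value at most $h+1$. The external part at $x_v$ is $K(S_v-\eta)$. At each of the other three players, it is $x_{v^+}$ times a coefficient of size at most $CK/D=CK^{-3}$.

### B. Local Estimates

**Proposition V.1.** *Under either rule $\rho\in\{r,\tilde r\}$, the identities*
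$$L\hat a_v=\rho(h)(x_v-\hat a_v),\quad L\hat b_v=\rho(\epsilon)(x_v-\hat b_v),\quad L\hat c_v=\rho(\epsilon)(\hat a_v-\hat c_v)\tag{2}$$
*hold up to errors of size at most $C_*\epsilon+CK^{-3}$. Under the rule $r$,*
$$|LY_v+qY_v|\le q\eta/4.\tag{3}$$

*Proof.* If the fields at $a_v,b_v,c_v$ were exactly $hx_v,\epsilon x_v,\epsilon a_v$, then (1) and the evenness of $\rho$ would give (2) with no error. The external fields contribute at most $CK^{-3}$. The term $\epsilon c_v$ affects only $\hat a_v$, whose normalization does not involve $\epsilon$, so it contributes at most $C_*\epsilon$.

For $\rho=r$, the main terms combine to
$$-qp(x_v-\hat a_v)+pq(x_v-\hat b_v)+(q-p)q(\hat a_v-\hat c_v)=-qY_v .$$
Since $p,q\in[r_{\min},r_{\max}]$, (3) follows from the choice of $\epsilon$ and $K$. ∎

Next, we run two copies $\sigma,\sigma'$ under the same rule with the basic coupling [4, Ch. III]. A player whose two actions agree switches in both copies at the smaller of its two rates, and in one copy at their difference. A player whose actions disagree switches independently in the two copies.

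Let $n_v\in\{0,\dots,4\}$ be the number of disagreements in cell $v$. Define
$$\kappa=r_{\min}\bigl(1-\tanh(h+1)\bigr),\qquad \gamma=\frac{\kappa}{32r_{\max}},\qquad \kappa_0=\frac\kappa4\gamma^3(1-\gamma),$$
$$\Delta_v=1-\gamma^{n_v},\qquad \bar\Delta_v=\frac1D\sum_{w^+=v}\Delta_w .$$
With $F(s)=(s-\eta/4)_+^2$, also define
$$W_v=K^{-2}+F(S_v)+F(S'_v).$$
Note that $K^{-2}\le W_v\le C$. Finally, let $G_v^+$ be the sum, over transitions of the coupling that increase $\Delta_v$, of the rate times the size of the increase. Define $G_v^-$ in the same way for decreases.

**Proposition V.2.** *Under either rule,*
$$L\Delta_v\le 2G_v^+-\tfrac12G_v^-\le-\kappa_0\Delta_v+CK\,W_v\bar\Delta_v+CK^{-3}\Delta_{v^+}.\tag{4}$$

*Proof.* The first inequality holds because $L\Delta_v=G_v^+-G_v^-$. Let $E_i,E_i'$ be the external fields in the two copies, and set
$$e_v=\sum_{i\in v}\ \max_{\pm}\ \sup_{|I|\le h+1}\bigl|g^\pm(I+E_i)-g^\pm(I+E'_i)\bigr| .$$
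The players $a_v,b_v,c_v$ contribute at most $CK^{-3}\Delta_{v^+}$. For $x_v$, we have $|E_i-E_i'|\le CK\bar\Delta_v$. If $S_v,S'_v\le\eta/2$, all the arguments of $g^\pm$ are below $-K\eta/4$, where its Lipschitz constant is at most $CK^{-2}\le CW_v$. Otherwise $W_v\ge\eta^2/16$, and the Lipschitz constant is again at most $CW_v$. Hence,
$$e_v\le CKW_v\bar\Delta_v+CK^{-3}\Delta_{v^+}.$$

*Case 1: $n_v=0$.* The internal fields agree. Thus, $G_v^+\le e_v$ and $\Delta_v=G_v^-=0$.

*Case 2: $n_v=n\ge1$.* If $|H-H'|\le2(h+1)$, then $\tanh H-\tanh H'\le2\tanh(h+1)$, so $g^+(H)+g^-(H')\ge\kappa$. Therefore, a given disagreement disappears at rate at least $\kappa-e_v$. New disagreements appear at total rate at most $4r_{\max}$. It follows that
$$2G_v^+-\tfrac12G_v^-\le\gamma^{n-1}(1-\gamma)\bigl(8r_{\max}\gamma-\kappa/2\bigr)+e_v\le-\kappa_0+e_v .$$
Since $\Delta_v\le1$, both cases give (4). ∎

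## VI. Comparative Analysis of the Two Rules

### A. Ergodicity Under the First Rule

The coefficient $KW_v$ in (4) is usually small, but it could be large precisely when disagreements occur. We control this correlation through all the products $W_A=\prod_{u\in A}W_u$, where $A$ is a finite set of cells.

**Proposition VI.1.** *Under $r$, there are $t_0<\infty$ and $\vartheta<1$ such that, for all pairs of initial profiles, all $v$, and all $t\ge t_0$,*
$$\mathbb EW_v(t)\le3K^{-2},\qquad \mathbb E\Delta_v(t)\le\vartheta^{\lfloor t-t_0\rfloor}.$$

*Proof.* We first bound the products. Averaging (3) over the children of $u$ gives $LS_u\le-q(S_u-\eta/4)$. The variable $S_u$ makes jumps of size at most $C/D$ at total rate at most $CD$. Since $F(s+d)\le F(s)+F'(s)d+d^2$, we obtain $LF(S_u)\le-2qF(S_u)+C/D$. Thus, for large $K$,
$$LW_u\le-2qW_u+4qK^{-2}.$$
Distinct $W_u$ depend on disjoint sets of players, and a transition involves only one player. Consequently,
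$$LW_A\le-2q|A|W_A+4qK^{-2}\sum_{u\in A}W_{A\setminus\{u\}}.\tag{5}$$
Let $z$ solve $z'=-2qz+4qK^{-2}$, with $z(0)$ equal to the maximum possible value of $W_u$. Induction on $|A|$ in (5) gives $\mathbb EW_A(t)\le z(t)^{|A|}$. Hence, there is $t_0$ such that
$$\mathbb EW_A(t)\le(3K^{-2})^{|A|}\quad\text{for all }A\text{ and all }t\ge t_0.\tag{6}$$

We now include the disagreements. A transition changes at most one factor of $W_A$, and changes it by at most $C/D\le K^{-2}/2$. It therefore multiplies $W_A$ by a number in $[1/2,2]$. This gives
$$L(\Delta_vW_A)\le\Delta_v\,LW_A+W_A\bigl(2G_v^+-\tfrac12G_v^-\bigr).\tag{7}$$
Let $N(v,A)$ be the number of cells in $A$ that are not strict ancestors of $v$. For $t\ge t_0$, define
$$Z(v,A)=(3K^{-2})^{|A|}K^{2N(v,A)},\qquad m_{v,A}(t)=\frac{\mathbb E[\Delta_vW_A]}{Z(v,A)},$$
and let $M(t)=\sup_{v,A}m_{v,A}(t)$. By (6), $M(t)\le1$.

Insert (4) and (5) into (7), take expectations, and divide by $Z(v,A)$. The positive terms are bounded as follows.

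1. Since $Z(v,A\setminus\{u\})\le\frac{K^2}{3}Z(v,A)$, the sum in (5) contributes at most $\frac43q|A|M$.
2. Let $w$ be a child of $v$. If $v\notin A$, then $W_vW_A=W_{A\cup\{v\}}$ and $Z(w,A\cup\{v\})=3K^{-2}Z(v,A)$. If $v\in A$, then $W_v\le C$ and $Z(w,A)=K^{-2}Z(v,A)$. In both cases, the term $CKW_v\bar\Delta_v$ contributes at most $CM/K$.
3. Since $Z(v^+,A)\le K^2Z(v,A)$, the term $CK^{-3}\Delta_{v^+}$ contributes at most $CM/K$.

For large $K$, the last two contributions total at most $\frac23\kappa_0M$. Therefore,
$$m_{v,A}'\le-(\kappa_0+2q|A|)\bigl(m_{v,A}-\tfrac23M\bigr).$$
Set $\bar M(t)=\sup_{s\ge t}M(s)$. Integrating the last inequality yields $\bar M(t+1)\le\vartheta\bar M(t)$, where $\vartheta=(2+e^{-\kappa_0})/3$. Taking $A=\emptyset$ concludes the proof. ∎

### B. Oscillation Under the Second Rule

We first study a finite *driven tree* under $\tilde r$. It consists of a top cell and its descendants down to a fixed generation. The player $x$ in the parent of the top cell is frozen at $-1$. In every bottom cell, $S_v$ is replaced by $R_0\cos\omega t$.

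This is a finite Markov chain with positive periodic switching rates. It has a unique law of period $2\pi/\omega$, obtained by starting from all $-1$ at time $-2\pi j/\omega$ and letting $j\to\infty$. Expectations in the next two propositions refer to this law. By symmetry, all cells in one generation have the same law.

**Proposition VI.2.** *For every driven tree, cell $v$, and time $t$,*
$$\mathbb E|S_v(t)-\mathbb ES_v(t)|\le CK^{-2}.$$

*Proof.* For bottom cells there is nothing to prove. For other cells, it suffices to treat the process started from all $-1$ at an arbitrary time.

Couple it with a second copy of the strict descendants of $v$, in which $x_v$ is frozen at $-1$. For such a descendant $w$, let $d_w=\mathbb E\Delta_w$, and put $d_v=1$. The proof of (4) applies and gives
$$d_w'\le-\kappa_0d_w+\frac{CK}{D}\sum_{u^+=w}d_u+CK^{-3}d_{w^+},$$
where the sum is absent for bottom cells. Assign the constant $K^{-2j}$ to the cells $j$ generations below $v$. This is a supersolution because $2C/K<\kappa_0$. The system is finite, its off-diagonal coefficients are nonnegative, and initially $d_w=0$. By comparison, $d_w\le K^{-2}$ for all children $w$ of $v$ at all times.

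Thus, $\mathbb E|S_v-S'_v|\le CK^{-2}$. In the second copy, the subtrees of the children are independent, so $\mathbb E|S'_v-\mathbb ES'_v|\le CD^{-1/2}=CK^{-2}$. The triangle inequality concludes the proof. ∎

We now measure time by the phase $\theta=\omega t$.

**Definition VI.1.** *A $2\pi$-periodic $C^1$ function is a wave if it can be written as*
$$y(\theta)=R\bigl(\cos(\theta-\theta_0)+e(\theta)\bigr),\qquad R\ge R_0,\quad |e|\le\tfrac14,\quad|e'|\le\tfrac23 .$$

**Proposition VI.3.** *In a driven tree, if $\mathbb ES_v$ is a wave, then $\mathbb EY_v$ is a wave. Hence, both are waves for every cell.*

*Proof.* Write $y=\mathbb ES_v$, and shift the phase so that $\theta_0=0$. Let $\tilde s=\tilde r(\infty)$, and define $u$ by
$$\tfrac{d}{dt}\mathbb Ex_v=\tilde s\,(u-\mathbb Ex_v).\tag{8}$$
By (1), $|u|\le C_*$.

We first show that $u$ is close to a square wave. Suppose that $y(\theta)\notin[0,2\eta]$. By Proposition VI.2, with probability at least $1-CK^{-2}$, the field at $x_v$ has the sign of $y(\theta)$ and has size at least $K\eta/4$. Thus, (1) gives $u=\operatorname{sgn}y+o(1)$ at these phases, uniformly as $K\to\infty$.

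Since $2\eta\le R_0/4$, the remaining phases lie in the two arcs where $|\cos\theta|\le\frac12$. On these arcs,
$$|y'|\ge R\bigl(\tfrac{\sqrt3}2-\tfrac23\bigr)\ge R_0/6 .$$
The remaining phases therefore have measure at most $24\eta/R_0$. Hence, $u-\operatorname{sgn}y$ is as small in $L^2$ as we wish if $\eta$ is small and $K$ is large, uniformly over all cells and driven trees.

Expand $u=u_0+\sum_{n\ge1}\alpha_n\cos(n\theta-\theta_n)$ with $\alpha_n\ge0$. The signs of $y$ and $\cos\theta$ agree whenever $|\cos\theta|>\frac14$, so
$$\frac1\pi\int_0^{2\pi}\operatorname{sgn}y\,\cos\theta\,d\theta\ge\frac{2\sqrt{15}-4}{\pi}>1.192 .$$
Together with Parseval's identity, this lets us assume that $\alpha_1\ge1.19$ and $\sum_{n\ge1}\alpha_n^2\le2.01$. In particular,
$$\Bigl(\sum_{n\ge2}\alpha_n^2\Bigr)^{1/2}\le0.65\,\alpha_1.\tag{9}$$

Next, take expectations in (2) and solve the resulting linear equations together with (8). Put $\tilde p=\tilde r(h)$ and $\tilde q=\tilde r(\epsilon)$. Without the errors in (2), the periodic response of $\mathbb EY_v$ to $u$ has transfer function
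$$T(z)=\frac{\tilde s}{z+\tilde s}\left[-\frac{q\tilde p}{z+\tilde p}+\frac{p\tilde q}{z+\tilde q}+\frac{(q-p)\tilde p\tilde q}{(z+\tilde p)(z+\tilde q)}\right]=\frac{\Gamma\,\tilde s\,z}{(z+\tilde s)(z+\tilde p)(z+\tilde q)},$$
where $\Gamma=p\tilde q-q\tilde p$ tends to $\Gamma_0$ as $\epsilon\to0$. We have $T(0)=0$. Since $\omega=10r_{\max}$,
$$0.98\,\frac{|\Gamma|\tilde s}{n^2\omega^2}\le|T(in\omega)|\le\frac{|\Gamma|\tilde s}{n^2\omega^2}\qquad(n\ge1).$$

For small $\epsilon$, the first harmonic of the response thus has amplitude $R_1=\alpha_1|T(i\omega)|\ge R_0$. By (9) and Cauchy–Schwarz, the sum of the higher harmonics is bounded by
$$\tfrac23R_1\Bigl(\sum_{n\ge2}n^{-4}\Bigr)^{1/2}\le0.2R_1 ,$$
and its $\theta$-derivative is bounded by
$$\tfrac23R_1\Bigl(\sum_{n\ge2}n^{-2}\Bigr)^{1/2}\le0.54R_1 .$$

It remains to restore the errors in (2). The linear system is triangular with decay rates in $[r_{\min},r_{\max}]$, and the coefficients of $\hat a_v,\hat b_v,\hat c_v$ in $Y_v$ are bounded by $r_{\max}$. The errors therefore change the periodic solution $\mathbb EY_v$ and its derivative by at most $C_*\epsilon+CK^{-3}\le R_0/20$. Hence, $\mathbb EY_v$ is a wave.

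The last assertion follows by induction from the bottom generation, since $\mathbb ES_v=\mathbb EY_w$ for every child $w$ of $v$. ∎

We can now prove the main result.

**Theorem VI.1.** *Let $r$ and $\tilde r$ be regular rules that are not proportional. There is an Ising game of bounded degree, whose coefficients take finitely many values, with the following properties.*

1. *The game has a unique Gibbs measure $\pi$. There are $C_0,\lambda>0$ such that, under $r$ and from every initial profile, the law of any finite set $\Lambda$ of players at time $t$ is within $C_0|\Lambda|e^{-\lambda t}$ of its $\pi$-marginal in total variation.*
2. *Under $\tilde r$, there is a law $\mu$ for which $t\mapsto\mu P_t$ is periodic and nonconstant. Its time average is a stationary measure that is not Gibbs.*

*Consequently, two regular rules are ergodic for the same Ising games if and only if they are proportional.*

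*Proof.* Take the relay game, and let $\pi$ be any of its Gibbs measures. It is stationary under $r$. Apply Proposition VI.1 with the second copy started from $\pi$. Since $\mathbb P(n_v>0)\le2\,\mathbb E\Delta_v$, we obtain the stated convergence, and hence the uniqueness of $\pi$. The same proposition gives
$$\pi(S_v\ge\eta)\le CK^{-2}.\tag{10}$$

For the second statement, fix a cell $o$. Consider the driven tree of depth $2n$ whose top is the $n$th ancestor of $o$. Let $\mu^n_t$ be its periodic law, extended by $-1$ to all other players. Along a subsequence, $\mu^n_0$ converges to a law $\mu$.

The distance from $o$ to the top and bottom cells tends to infinity. By finite speed of information and the Feller property, $\mu^n_t\to\mu P_t$ for every $t\ge0$, where $P_t$ is the semigroup of $\tilde r$. In particular, $\mu P_{2\pi/\omega}=\mu$.

Every wave satisfies $\bigl|\int_0^{2\pi}y(\theta)e^{i\theta}d\theta\bigr|\ge(\pi-1)R_0$, where $\pi$ here denotes the number. By Proposition VI.3 and bounded convergence, the mean of $Y_o$ under $\mu P_t$ satisfies this inequality too. Hence, the orbit is not constant.

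The average $\bar\mu$ of the orbit over one period is stationary. A wave is at least $R_0/4\ge2\eta$ on a third of its period, so Proposition VI.2 gives
$$\bar\mu(S_o\ge\eta)\ge\tfrac13-CK^{-2}.$$
By (10), $\bar\mu$ differs from the unique Gibbs measure.

Finally, proportional rules define the same process up to a time change, which proves the last assertion. ∎

The theorem has several implications for LLL and ML. It applies to them in both orders. If ML is run at twice its speed, every switching rate is at least the corresponding rate of LLL. Thus, raising all switching rates by factors between one and two, while preserving detailed balance, can either create or destroy ergodicity. For any fixed positive probability, however small, there is also a game in which replacing each LLL revision by an ML revision with that probability destroys ergodicity.

The failure is invisible in $L^2(\pi)$. Statement 1 and the spectral theorem give a spectral gap for $r$. The two Dirichlet forms are comparable, so the nonergodic rule $\tilde r$ has a spectral gap as well.

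## VII. ML and LLL on the Cubic Lattice

The relay game relies on the exponential growth of the tree. We now separate LLL and ML on $\mathbb Z^3$ using the second difference identified in [1], namely that better replies are free under ML. In this section, some local patterns are infeasible, i.e., they have potential $-\infty$. The dynamics and the Gibbs measures live on the feasible profiles.

### A. Game Setup

Fix an integer $B\ge2$ and a number $\beta>0$. For $k\ge1$, let
$$\ell_k=B^{4k},\qquad V_k=\ell_k^3,\qquad z_1=0,\qquad z_{k+1}=z_k+\ell_k,$$
$$Q_k=\bigl([z_k,z_{k+1})\times[0,\ell_k)^2\bigr)\cap\mathbb Z^3 .$$
Level $k$ has two *tanks*, each a copy of the nearest-neighbor graph on $Q_k$. For $0\le j<B^k$, define the adjacent points
$$y_{kj}=(z_{k+1}-1,\ jB^{3k},\ 0)\in Q_k,\qquad y'_{kj}=y_{kj}+(1,0,0)\in Q_{k+1}.$$

In each tank of level $k$, attach a new vertex, called an *inlet*, to each $y_{kj}$ by one edge. For each inlet, introduce three half-edges, i.e., edges with a single endpoint. One is at the inlet. The other two are at $y'_{kj}$, one in each tank of level $k+1$.

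Orient all edges and half-edges, and let each carry a variable in $\mathbb Z/3\mathbb Z$. The *occupation* $n(y)$ of a vertex is its net inflow modulo 3. A profile is feasible if every occupation is $0$ or $1$. Its potential is
$$\phi=-2\beta\sum_{y\text{ in a tank}}n(y)-3\beta\sum_{y\text{ an inlet}}n(y).$$
We say that an occupied vertex holds a particle.

Each edge variable is the action of one player. The three half-edge variables introduced for an inlet together form the action of one player, called a *broker*, who has 27 actions. At most ten players are associated with any point of $\mathbb Z^3$. After dilating the lattice by three and adding isolated players, we obtain a finite-range game with one player per site.

### B. Behavior Under LLL

A *component* consists of a tank, its inlets, and all the edges and half-edges incident to them. Both the potential and the constraints split over these finite components.

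**Proposition VII.1.** *The game has a unique Gibbs measure $\pi$, under which each tank vertex is occupied with probability $1/(1+e^{2\beta})$. Moreover, LLL is ergodic.*

*Proof.* Apply the Gibbs property to finite sets of players that contain whole components. It shows that $\pi$ must be the product of the Gibbs distributions of the components, and this product is a Gibbs measure. A component is connected and has a half-edge, so the linear map from its variables to its occupations is onto. All its fibers have equal size, which gives the stated probability.

Under LLL, a broker resamples its three variables independently, each according to its own component. Hence, the variables of the first $k$ levels form an autonomous finite Markov chain, whose stationary law is the corresponding marginal of $\pi$.

It remains to check irreducibility. Every feasible change of one variable has positive rate. In any component, we can remove the particles through a half-edge, nearest first. The remaining variables form a circulation modulo 3 on the graph in which all half-edges end at a common outside vertex. Such a circulation is a sum of cycles. Each cycle can be canceled by bringing one particle in from outside, moving it around the cycle, and returning it along the same route. Thus, every feasible state communicates with the zero state. ∎

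### C. Behavior Under ML

Under ML, the occupations form a Markov process with the following moves.

- Each tank edge exchanges the occupations of its endpoints at rate $1/3$.
- A particle moves from an inlet to the adjacent empty tank vertex at rate $1/3$. The reverse move has rate $e^{-\beta}/3$.
- At rate one, a broker proposes uniform values modulo 3 for its three occupations and applies the Metropolis test.

In particular, a broker can remove two particles from level $k+1$ and fill its inlet at level $k$. This raises the potential by $\beta$, so ML accepts it whenever it is proposed. It is not a best reply, because leaving the inlet empty is better by $3\beta$.

Call the tank vertices of the form $y_{kj}$ or $y'_{kj}$ *terminals*. The particle count of a tank can change only when an inlet-edge player or a broker revises at one of its terminals. We call these revisions *terminal rings*. Their rate is at most two per terminal, and at most $3B^k$ for a whole tank of level $k$. The *density* of a tank is the fraction of its vertices that are occupied.

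Set $T_k=k\,\ell_{k+1}^2$ and $m_k=B^kT_k$. The ratios $m_k/V_k=kB^{8-3k}$ are summable.

**Proposition VII.2.** *There is an absolute constant $\delta\in(0,\frac16]$ with the following property. Let $e^{-\beta}+2/B\le\delta$, and let $k$ be sufficiently large. Suppose that initially both tanks of level $k+1$ have density at least $1/4$, and a given tank of level $k$ has density at most $1/2$. Then the expected increase in the particle count of the given tank by time $T_k$ is at least $\delta m_k$.*

*Proof.* In this proof, $C_1$ denotes absolute constants, and $o(1)$ refers to $k\to\infty$.

Consider the random walk with rate $1/3$ per edge on a cube of side $\ell$. Its transition probabilities satisfy
$$p_s(y,y')\le C_1\bigl(s^{-3/2}+\ell^{-3}\bigr),\tag{11}$$
and its law approaches the uniform law in total variation as $s/\ell^2\to\infty$. Both standard facts follow from the cosine expansion in each coordinate.

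Fix $j$ and $t\in[T_k/2,T_k]$. Consider three vertices: $y_{kj}$ in the given tank and the two copies of $y'_{kj}$. Trace their contents backward from time $t$ through the exchanges on tank edges, as in the stirring construction of the exclusion process [4, Ch. VIII]. This gives three independent random walks, which are also independent of the terminal rings.

Call a walk *disturbed* if a terminal rings while the walk is there. For an undisturbed walk, the occupation at time $t$ equals the initial occupation of its endpoint.

Let $\mathcal E$ be the event that the three starting terminals do not ring during $[t-\tau,t]$. Three clocks are involved, so $\mathbb P(\mathcal E)=e^{-3\tau}$. Given $\mathcal E$, (11) bounds the probability that a walk is disturbed at its own starting terminal by $C_1\tau^{-1/2}+o(1)$.

All other terminals are at distance at least $d=B^{3(k-1)}$. A walk jumps at rate at most two, so it reaches one of them within time $d/4$ with probability $o(1)$. By (11), the expected number of later disturbances is at most
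$$C_1B^{k+1}\bigl(d^{-1/2}+T_k/V_k\bigr)=o(1).$$

The endpoints of the walks are independent and asymptotically uniform. Therefore, given $\mathcal E$, the probability that $y_{kj}$ is empty and both copies of $y'_{kj}$ are occupied at time $t$ is at least
$$\tfrac12\cdot\tfrac14\cdot\tfrac14-C_1\tau^{-1/2}-o(1).$$
Fix an absolute constant $\tau$ for which this is at least $1/64$ for large $k$.

From such a configuration, consider the following event in $[t,t+1]$. First, the broker proposes to empty both copies of $y'_{kj}$ and to leave the inlet occupied. Then, the inlet-edge player proposes to move that particle into the tank. No other revision touches these four vertices. Both proposals raise the potential and are accepted. The probability of this event is bounded below by an absolute constant.

Hence, for an absolute $\delta\in(0,\frac16]$, each inlet delivers a particle during $[t,t+1]$ with probability at least $6\delta$. There are at least $T_k/3$ disjoint such intervals, so the expected number of deliveries is at least $2\delta m_k$. The expected number of particles lost is at most
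$$\bigl(e^{-\beta}B^k+2B^{k-1}\bigr)T_k\le\delta m_k ,$$
which concludes the proof. ∎

Fix $\beta$ and $B$ as in Proposition VII.2. Call a level *charged* if both of its tanks have density at least $1/3$. Define
$$N_k=\lceil V_k/(\delta m_k)\rceil,\qquad L_k=N_kT_k .$$

**Proposition VII.3.** *There is a summable sequence $(\epsilon_k)$ such that, for large $k$ and from any profile in which level $k+1$ is charged, level $k$ is charged at time $L_k$ with probability at least $1-\epsilon_k$.*

*Proof.* During $[0,L_k]$, the number of terminal rings in a tank of level $k+1$ is Poisson. For large $k$, its mean is at most
$$3B^{k+1}L_k\le6BV_k/\delta\le3B^2V_k\le V_{k+1}/24 .$$
By Chebyshev's inequality,
$$\mathbb P\bigl(\text{a density at level }k+1\text{ drops by more than }\tfrac1{12}\text{ during }[0,L_k]\bigr)=O(1/V_{k+1}).\tag{12}$$

Let $X_n$ be the particle count of one tank of level $k$ at time $nT_k$. Each increment is bounded in absolute value by a Poisson variable of mean at most $3m_k$. Decompose $X_n-X_0$ into a predictable part and a martingale. The predictable increments are always at least $-3m_k$. The martingale has variance $O(N_km_k^2)=O(V_km_k)$ at step $N_k$. By Kolmogorov's inequality, it stays within $V_k/50$ of zero except with probability $O(m_k/V_k)$.

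Assume that neither exceptional event occurs. By Proposition VII.2, the predictable increment is then at least $\delta m_k$ whenever $X_n\le V_k/2$. If this condition holds for all $n<N_k$, then $X_{N_k}\ge V_k-V_k/50$. Otherwise, consider the last $n<N_k$ with $X_n>V_k/2$. From that step onward, we obtain
$$X_{N_k}\ge V_k/2-3m_k-V_k/25\ge V_k/3 .$$
Applying this argument to both tanks gives the claim with $\epsilon_k=O(m_k/V_k)$. ∎

**Theorem VII.1.** *There is a finite-range potential game on $\mathbb Z^3$, with at most 27 actions per player and with local terms taking values in a finite subset of $\mathbb R\cup\{-\infty\}$, such that LLL is ergodic and ML has a stationary measure that is not Gibbs. In particular, ML is not ergodic.*

*Proof.* The statement about LLL is Proposition VII.1. Start ML with all tanks full, and fix a large $k$.

Let $n\ge k$ and $s\in[0,L_n]$. By (12), level $n+1$ is charged at time $s$ with probability $1-O(1/V_{n+1})$. Apply Proposition VII.3 and the Markov property successively to levels $n,n-1,\dots,k$. Since the errors are summable and $k$ is large, level $k$ is charged at time
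$$s+L_n+L_{n-1}+\dots+L_k$$
with probability at least $3/4$.

Thus, the tanks of level $k$ have mean density at least $1/4$ throughout time intervals of length $L_n\to\infty$. A weak limit of the averages over these intervals is stationary and satisfies the same bound. Under the unique Gibbs measure, the mean density is $1/(1+e^{2\beta})<1/4$. Since the Gibbs measure is also stationary for ML, there are at least two stationary measures. ∎

## VIII. Conclusions

We showed that the ergodicity of reversible learning dynamics is not determined by the potential. Any two regular rules that differ by more than a time change are separated by an Ising game of bounded degree with bounded interactions. In particular, no condition on the potential can characterize ergodicity for both LLL and ML on general networks. With hard constraints, the two rules are already separated on $\mathbb Z^3$, by a game whose Gibbs measure is a product of finite pieces.

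The case of $\mathbb Z^d$, $d\ge3$, with uniformly bounded finite-range payoffs is not covered by either construction. The first uses the growth of a tree, and the second uses the constraints to conserve particles inside the tanks.
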